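# The Complexity of Improving Hit-and-Run on Elliptical and Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Improving Hit-and-Run samples a uniform point on a random chord through the current iterate and moves there if the objective decreases. Zabinsky, Smith, McDonald, Romeijn and Kaufman bounded its expected number of function evaluations by $O(n^{5/2})$ on $n$-dimensional elliptical programs, with directions matched to the ellipsoids. We show that the true order in their setting is $n^{3/2}$, and we find the leading constant. We then give a bound for every convex program with a Lipschitz objective. It depends on a roughness parameter $w$, the first-order error made by Gaussian smoothing of the objective and constraints. For a normalized class of convex programs, at fixed accuracy and for $w\le\sqrt n$, the worst-case expected number of evaluations lies between $c_1n^{3/2}e^{c_1w^2}$ and $c_2n^{3/2}e^{c_2w^2}$, where $c_1,c_2>0$ are absolute constants. On this class the algorithm is therefore polynomial exactly when $w=O(\sqrt{\ln n})$.

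**Key words.** Random search, Hit-and-Run, algorithm complexity, convex programming, Gaussian smoothing.

## 1. Introduction

Random search methods that only compare objective values are simple to apply, but their dependence on dimension can be hard to determine. We study this dependence for Improving Hit-and-Run (IHR), introduced by Zabinsky, Smith, McDonald, Romeijn and Kaufman [15] for the problem

$$\min_{x\in S} f(x), \tag{P}$$

where $S\subset\mathbf R^n$ is a convex body, $n\ge2$, and $f$ is continuous.

IHR imitates pure adaptive search [14], which draws each iterate uniformly from the improving region, by using single steps of the Hit-and-Run sampler [12]. The main result of [15] concerns programs whose level sets, including $S$, are concentric ellipsoids of a known common shape. It shows that $O(n^{5/2}Q\ln Q)$ expected evaluations suffice to shrink the level set by a linear factor $Q\ge2$. To our knowledge this has remained the best bound for IHR. Jägersküpper [3] proved a lower bound linear in $n$ for methods that search along uniformly random lines.

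More is known for methods that choose their steps differently. On smooth, strongly convex, well-conditioned objectives, Random Pursuit [13] needs $O(n\ln(1/\epsilon))$ line searches to reach accuracy $\epsilon$, and Gradientless Descent [2] needs a nearly linear number of evaluations. Long runs of Hit-and-Run solve general convex programs in polynomial time [5]. Bounds on its mixing, such as the recent ones in [6], do not apply to IHR, which makes only one move in each level set. It is also known that searches accepting only improvements can be obstructed by corners of the feasible region [13] and by ridges of the objective [1, 10].

We leave the algorithm of [15] unchanged and prove three results.

1. In the setting of [15], the expected number of evaluations is
$$\bigl(1+O(n^{-1/2})\bigr)\,\frac{3\sqrt{2\pi}}4\,n^{3/2}\Bigl(\sqrt{Q^2-1}-\arccos\frac1Q\Bigr),$$
uniformly in $Q\ge2$. This removes a factor $n\ln Q$ and leaves no further improvement in that setting (Theorem 3.2).
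2. The bound $O(n^{3/2})$ extends to smooth objectives satisfying a Polyak–Łojasiewicz inequality on an interior level set, and to convex programs with a fixed number of smooth pieces and constraints. Polynomially many pieces give a polynomial bound. In these statements the accuracy and the conditioning parameters are held fixed (Theorem 3.3 and Corollary 3.6).
3. Every convex program with a Lipschitz objective obeys an explicit bound in terms of its roughness $w$ (Theorem 3.5). On a normalized class with $w\le\sqrt n$, this bound has the form $n^{3/2}e^{cw^2}$ and is attained, apart from a constant factor and the value of $c$ (Corollary 3.8).

## 2. Improving Hit-and-Run

The algorithm takes a positive definite matrix $H$ and a starting point $X_0\in S$.

**IMPROVING HIT-AND-RUN [15]**

**Step 0.** Put $j=0$.

**Step 1.** Draw $G$ from the normal distribution $N(0,H^{-1})$.

**Step 2.** Draw $\lambda$ uniformly from $\{\lambda\in\mathbf R:X_j+\lambda G\in S\}$. The *candidate* is $X_j+\lambda G$.

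**Step 3.** Let $X_{j+1}$ be the candidate if its objective value is below $f(X_j)$, and $X_j$ otherwise.

**Step 4.** Increase $j$ by one and go to Step 1.

If $H=A'A$, the map $x\mapsto Ax$ turns the directions into standard normal vectors and preserves uniform distributions on chords (see [15, Theorem 3.1]). We therefore take $H=I$ throughout. For any other $H$, all hypotheses are to be read in the coordinates $Ax$.

## 3. Polynomial and Exponential Performance

### 3.1. DEFINITIONS AND NOTATION

The iterates are unchanged by a strictly increasing transformation of the objective. We write $f=h\circ\phi$, where $h$ is strictly increasing, $\phi$ is continuous, and $\min_S\phi=\phi(x_*)=0$. Put

$$V_j=\phi(X_j),\qquad v_0=\phi(X_0),\qquad P_v=\{x\in S:\phi(x)\le v\},\qquad D=\operatorname{diam}S.$$

For $0<\epsilon<v_0$, our measure of complexity is the number of candidates evaluated in reaching accuracy $\epsilon$,

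$$N_\epsilon=\min\{j:V_j\le\epsilon\}.$$

Throughout, $G$ is a standard normal vector in $\mathbf R^n$, $U=G/\|G\|$, and $\Phi$ is the standard normal distribution function. We set

$$\alpha_n=\frac{3}{E|U_1|^3}=\frac{3\sqrt\pi\,(n+1)\,\Gamma(\frac{n+1}2)}{2\,\Gamma(\frac n2)}=\bigl(1+O(n^{-1})\bigr)\frac{3\sqrt{2\pi}}4\,n^{3/2}.$$

In a *spherical program*, $\phi(x)=\|x-x_*\|^2$, the region $S$ is the ball of radius $q$ about $x_*$, and $X_0\in\partial S$. These are the elliptical programs of [15], with the normalization and choice of $H$ made there, after the change of coordinates above. For them we write $N(r)=N_{r^2}$, and $K(r)$ denotes the number of accepted candidates among the first $N(r)$.

We call (P), together with $X_0$, a *convex program of type* $(w,\tau,\eta)$, where $w,\tau\ge0$ and $\eta>0$, if $\phi$ extends to a convex function on $\mathbf R^n$ and there is a convex function $g:\mathbf R^n\to\mathbf R$ such that, with

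$$\psi_v=\max\{\phi-v,\;g\},$$

the following conditions hold.

- **(C1)** $P_{v_0}\subset\{x:g(x)\le0\}\subset S$.
- **(C2)** $\psi_{v_0}(\bar x)\le-\eta v_0$ for some point $\bar x$.
- **(C3)** $E\,\psi_v(x+\lambda G)\le\psi_v(x)+w\lambda+\tau\lambda^2$ for all $x\in S$, $\lambda>0$ and $0<v\le v_0$.

Usually $S=\{g\le0\}$, and (C2) is a quantitative Slater condition. If the set $\{x\in\mathbf R^n:\phi(x)\le v_0\}$ lies in $S$, we may instead take $g=\phi-v_0$ and $\eta=1$. Then (C3) involves only $\phi$. In this way a spherical program has type $(0,n,1)$.

We call $w$ the *roughness*. It is at least the Gaussian width $E\max_{u\in\partial\psi_v(x)}u\cdot G$ of each subdifferential, while $\tau$ accounts for curvature. As in [9], an $L$-Lipschitz gradient gives (C3) with $(w,\tau)=(0,nL/2)$, and an $M$-Lipschitz function gives it with $(w,\tau)=(M\sqrt n,0)$.

Every program in which $\phi$ is convex and Lipschitz on $S$ has some type. To see this, extend $\phi$ to a convex Lipschitz function on $\mathbf R^n$, let $g+1$ be the gauge of $S$ about an interior point, and take for $\bar x$ an interior point near $x_*$. The algorithm uses none of these parameters.

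### 3.2. COMPLEXITY ANALYSIS

All our upper bounds come from estimating the expected decrease in one iteration. We convert such estimates into running times by a version of the variable drift theorem [4].

**LEMMA 3.1.** *Let $b$ be positive and nondecreasing on $[\epsilon,v_0]$. Suppose that $E[V_j-V_{j+1}\mid X_j]\ge b(V_j)$ whenever $V_j>\epsilon$. Then $N_\epsilon$ is almost surely finite, and*

$$E[N_\epsilon]\le\int_\epsilon^{v_0}\frac{dv}{b(v)}+\frac{E[\epsilon-V_{N_\epsilon}]}{b(\epsilon)}.$$

*If $b(v)$ is a constant multiple of $v^{3/2}$, then $E[N_\epsilon]\le3\epsilon/b(\epsilon)$.*

*Proof.* See Appendix.

We first settle the case considered in [15].

**THEOREM 3.2.** *For a spherical program and $0<r<q$, put $Q=q/r$ and $J(Q)=\sqrt{Q^2-1}-\arccos(1/Q)$. Then*

$$\frac{n-1}{n+3}\,\alpha_nJ(Q)\;\le\;E[N(r)]\;\le\;\alpha_n\Bigl(J(Q)+\frac{2\ln Q}{\sqrt{n+3}}+\frac Q{n+2}\Bigr).$$

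*Moreover, $E[K(r)]\le3(1+n\ln Q)$.*

*Proof.* See Appendix.

Since $Q/J(Q)$ is bounded for $Q\ge2$, this proves the asymptotic formula in the Introduction. Pure adaptive search needs $1+n\ln Q$ iterations on average for the same task. Thus IHR needs at most three times as many improving points, where [15, Theorem 3.5] gave the factor $n$.

The upper bound of order $n^{3/2}$ requires neither symmetry nor convexity. For smooth objectives, the Polyak–Łojasiewicz inequality [11] is enough.

**THEOREM 3.3.** *Suppose that $\phi$ has an $L$-Lipschitz gradient on $S$, that $P_{v_0}$ lies in the interior of $S$, and that $\|\nabla\phi\|^2\ge2\mu\phi$ on $P_{v_0}$ for some $\mu>0$. Then*

$$E[N_\epsilon]\le\frac38\,\alpha_n\Bigl(\frac L\mu\Bigr)^2D\sqrt{\frac{2\mu}\epsilon}.$$

*Proof.* See Appendix.

At a corner or an active constraint, a single gradient no longer describes the improving directions. We handle such points by comparing the candidate with Gaussian steps of all lengths at once.

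**LEMMA 3.4.** *Let $Y$ be the candidate generated from $x\in S$. For every measurable $F\ge0$ that vanishes outside $S$,*

$$E\,F(Y)\ge\frac{\sqrt n}D\int_0^\infty E\,F(x+\lambda G)\,d\lambda.$$

*Proof.* See Appendix.

A Gaussian step succeeds with probability at least one half if its center is first moved far enough toward a better point to offset the error in (C3). The displacement required is a number of standard deviations that depends on the roughness but has no separate dependence on $n$. Moving the center back gives our general bound.

**THEOREM 3.5.** *Consider a convex program of type $(w,\tau,\eta)$. Let $R$ satisfy $\operatorname{diam}P_v\le R\sqrt{v/\epsilon}$ for $\epsilon\le v\le v_0$, and put $s=1+wR/(\eta\epsilon)$. Then*

$$E[N_\epsilon]\le\frac{18D}{\eta R\sqrt n\,\Phi(-s)}\,\max\Bigl\{\frac{\tau R^2}{\eta\epsilon},\,s\Bigr\}^2. \tag{1}$$

*The choice $R=D$ is always allowed. For an absolute constant $c_0$ it gives*

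$$E[N_\epsilon]\le\frac{c_0}{\eta\sqrt n}\Bigl(1+\frac{\tau D^2}{\eta\epsilon}\Bigr)^2\exp\Bigl(\frac{w^2D^2}{\eta^2\epsilon^2}\Bigr). \tag{2}$$

*Proof.* See Appendix.

This covers minimax objectives and optima on the boundary of $S$.

**COROLLARY 3.6.** *Let $\phi$ and $g$ be maxima of convex functions on $\mathbf R^n$, $p$ in total. Suppose each has an $L$-Lipschitz gradient whose norm is at most $M$ on $S$. If (C1) and (C2) hold and $\kappa=MD/(\eta\epsilon)$, then*

$$E[N_\epsilon]\le\frac{c_0}\eta\Bigl(1+\frac{LD^2}{\eta\epsilon}\Bigr)^2p^{2\kappa^2}\,n^{3/2}.$$

*Proof.* Write $\psi_v=\max_{i\le p}u_i$. For $x\in S$,

$$\psi_v(x+\lambda G)\le\psi_v(x)+\lambda\max_i\nabla u_i(x)\cdot G+\tfrac12L\lambda^2\|G\|^2.$$

The expected maximum of $p$ centered normal variables of variance at most $M^2$ is at most $M\sqrt{2\ln p}$. Now apply (2) with $w=M\sqrt{2\ln p}$ and $\tau=nL/2$. ∎

The exponential factor in (2) cannot be avoided, even for a strongly convex objective and a starting point where it is smooth. Our example is a version of the sharp ridge used to test evolution strategies [1, 10].

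**THEOREM 3.7.** *Let $n\ge8$, $2\le k\le n/2$ and $C=2000$. Write $x=(y,z)\in\mathbf R^{n-k}\times\mathbf R^k$, let $S$ be the unit ball, and let*

$$\phi(x)=\|x\|^2+C\|z\|.$$

*For every $X_0=(y_0,z_0)\in S$ with $\|y_0\|^2\ge1/2$ and $\|z_0\|\le1/C$,*

$$E[N_{1/4}]\ge\frac1{450}\,n^{3/2}e^{(k-1)/260}.$$

*Proof.* See Appendix.

When $k=o(n)$, a uniformly random point of $S$ meets these starting conditions with probability tending to one. Combining Theorems 3.2, 3.5 and 3.7 determines the joint effect of dimension and roughness.

**COROLLARY 3.8.** *Let $\mathcal N(n,w)$ be the supremum of $E[N_{1/4}]$ over convex programs of type $(w,n,1/2)$ on the unit ball of $\mathbf R^n$. There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$ and $0\le w\le\sqrt n$,*

$$c_1\,n^{3/2}e^{c_1w^2}\le\mathcal N(n,w)\le c_2\,n^{3/2}e^{c_2w^2}.$$

*In this range, $\mathcal N(n,w_n)$ is polynomially bounded in $n$ if and only if $w_n=O(\sqrt{\ln n})$.*

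*Proof.* The upper bound follows from (2). For the lower bound, put $k=\lfloor(w/C)^2\rfloor$.

If $k<2$, then $w$ is bounded by an absolute constant. The spherical program with $q=1$ belongs to the class, and Theorem 3.2 with $r=1/2$ gives the claim.

If $k\ge2$, then $n\ge8$ and $k\le n/2$. Take the program of Theorem 3.7, with $g(x)=\|x\|^2-1$. Then

$$\psi_v(x)=\|x\|^2+\max\{C\|z\|-v,\,-1\}.$$

The last term is a $C$-Lipschitz function of $k$ coordinates, so (C3) holds with roughness $C\sqrt k\le w$ and $\tau=n$. Since $v_0\le2$, condition (C2) holds with $\bar x=0$ and $\eta=1/2$. The program is therefore in the class, and Theorem 3.7 completes the proof. ∎

## 4. Discussion

On a spherical program IHR is within a factor of three of pure adaptive search in its number of improving points. Its extra cost comes from rejected candidates. The lower bound in Theorem 3.2 shows that this cost is real, so IHR cannot match the nearly linear bounds of [2, 13] without a different step rule.

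It was argued in [15], by a Taylor approximation, that polynomial behavior should persist near a nondegenerate global minimum. Theorem 3.3 gives a precise version. If $f$ is $C^2$ and has a unique global minimizer, interior to $S$ and with positive definite Hessian, then $\phi=f-f(x_*)$ satisfies its hypotheses for all sufficiently small $v_0$. The matrix $H$ need not equal the Hessian; its choice enters through $L$, $\mu$ and $D$. The theorem does not bound the time needed to reach such a level set.

Some questions remain. Corollary 3.8 is a worst-case statement for a fixed $H$, and the constants in its two exponents are far apart. When $w>0$, bound (2) is exponential in $1/\epsilon^2$, and we do not claim that this dependence is sharp for programs with few smooth pieces. We have also not analyzed rules that adapt $H$ during the run.

## Appendix

### A. PROOFS FOR THE COMPLEXITY ANALYSIS

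***Proof of Lemma 3.1.*** Write $N=N_\epsilon$. Extend $b$ by the value $b(\epsilon)$ on $[0,\epsilon]$, and put $W(v)=\int_v^{v_0}du/b(u)$. Since $V_{j+1}\le V_j$ and $b$ is nondecreasing,

$$W(V_{j+1})-W(V_j)\ge\frac{V_j-V_{j+1}}{b(V_j)}.$$

On $\{j<N\}$ the right side has conditional expectation at least one. Hence

$$E[\min(N,j)]\le E\,W(V_{\min(N,j)})\le W(0)<\infty.$$

So $N$ is almost surely finite, and monotone convergence gives $E[N]\le E\,W(V_N)$. This is the first claim. If $b(v)=b(\epsilon)(v/\epsilon)^{3/2}$, the two terms of the bound are at most $2\epsilon/b(\epsilon)$ and $\epsilon/b(\epsilon)$. ∎

***Proof of Theorem 3.2.*** Let $\rho$ and $\rho'$ be the distances from $x_*$ of the current and next iterates. Let $T$ be the absolute cosine of the angle between the search line and the radial direction. It is distributed as $|U_1|$, and its moments $m_i=E\,T^i$ are given in Appendix B.

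The line passes at distance $d=\rho\sqrt{1-T^2}$ from $x_*$, and its chord in $S$ has half-length $\ell=\sqrt{q^2-d^2}$. Given $T$, the candidate lies at distance $\sqrt{d^2+Z^2}$ from $x_*$, where $Z$ is uniform on $[0,\ell]$. It is accepted exactly when $Z<\rho T$. We shall also use

$$J(q/r)=\int_r^q\frac{\sqrt{q^2-u^2}}{u^2}\,du.$$

*Upper bound.* Integrating over $Z$ gives

$$E[\rho^2-\rho'^2]=\frac23\,\rho^3\,E\,\frac{T^3}{\sqrt{q^2-\rho^2+\rho^2T^2}}.$$

Under the law weighted by $T^3/m_3$, the variable $T^2$ has mean $\delta=m_5/m_3=4/(n+3)<1$. By Jensen's inequality for this law, Lemma 3.1 applies with the increasing function

$$b(v)=\frac{2v^{3/2}}{\alpha_n\sqrt{q^2-(1-\delta)v}}.$$

The substitution $v=u^2$ yields

$$\int_{r^2}^{q^2}\frac{dv}{b(v)}=\alpha_n\int_r^q\frac{\sqrt{q^2-u^2+\delta u^2}}{u^2}\,du\le\alpha_n\bigl(J(Q)+\sqrt\delta\,\ln Q\bigr). \tag{3}$$

It remains to control the last step. The variable $d/\rho$ has density $a_n\sigma^{n-2}(1-\sigma^2)^{-1/2}$ on $(0,1)$, where $a_n$ is a normalizing constant. For $0<t<\rho$, substituting $\rho\sigma=tu$ gives, as in [15, Lemma 3.2],

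$$
\begin{aligned}
P(\rho'\le t)&=a_n\int_0^{t/\rho}\sqrt{\frac{t^2-\rho^2\sigma^2}{q^2-\rho^2\sigma^2}}\,\frac{\sigma^{n-2}\,d\sigma}{\sqrt{1-\sigma^2}}\\
&=\frac{a_nt^n}{\rho^{n-1}}\int_0^1\frac{u^{n-2}\sqrt{1-u^2}\,du}{\sqrt{(q^2-t^2u^2)(1-t^2u^2/\rho^2)}}.
\end{aligned}
$$

The last integral increases with $t$. Therefore $P(\rho'\le t\mid\rho'\le r)\le(t/r)^n$ for $t\le r<\rho$.

Let $\bar\rho=\|X_{N(r)}-x_*\|$. Conditioning on $N(r)$ and the preceding iterate gives $P(\bar\rho\le t)\le(t/r)^n$. Consequently

$$E[r^2-\bar\rho^2]\le\frac{2r^2}{n+2},\qquad E\ln\frac r{\bar\rho}\le\frac1n. \tag{4}$$

Since $b(r^2)\ge2r^3/(\alpha_nq)$, the last term in Lemma 3.1 is at most $\alpha_nQ/(n+2)$. Adding (3) proves the upper bound.

*Lower bound.* Put $W(\rho)=J(q/\rho)$, so that $W(q)=0$. Every $u\in[\rho',\rho]$ satisfies $u\ge d$, and hence $\sqrt{q^2-u^2}\le\ell$. Thus

$$0\le W(\rho')-W(\rho)\le\ell\Bigl(\frac1{\rho'}-\frac1\rho\Bigr).$$

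The factor $\ell$ cancels the density of $Z$, and we obtain

$$E[W(\rho')-W(\rho)\mid T]\le\int_0^{\rho T}\Bigl(\frac1{\sqrt{d^2+\zeta^2}}-\frac1\rho\Bigr)d\zeta=\operatorname{artanh}T-T.$$

By the recurrence (11), for $i\ge3$,

$$\frac{m_i}i=\frac{n+i}{i(n-1)}(m_i-m_{i+2})\le\frac{n+3}{3(n-1)}(m_i-m_{i+2}).$$

Summing over odd $i\ge3$ gives

$$E[\operatorname{artanh}T-T]\le\frac{n+3}{n-1}\cdot\frac{m_3}3=\frac{n+3}{(n-1)\alpha_n}.$$

The increments of $W$ are nonnegative, and their sum up to time $N(r)$ is at least $J(Q)$. Taking expectations proves the lower bound.

*Improving points.* Given $T$, the acceptance probability is $\pi(T)=\rho T/\ell$, a nondecreasing function of $T$. Since $\ln(\rho/\rho')\ge\frac12(1-\rho'^2/\rho^2)$, we have

$$E\ln\frac\rho{\rho'}\ge\frac13E[\pi(T)T^2]\ge\frac1{3n}E\,\pi(T).$$

The second inequality uses $E\,T^2=1/n$ and the nonnegative correlation of two nondecreasing functions of $T$. Summing up to time $N(r)$ and using (4), we get $E[K(r)]/(3n)\le\ln Q+1/n$. ∎

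***Proof of Theorem 3.3.*** Let $x\in P_{v_0}$ and $a=|\nabla\phi(x)\cdot U|$. Choose $u\in\{U,-U\}$ with $\nabla\phi(x)\cdot u=-a$. As long as $x+tu\in S$,

$$\phi(x)-\phi(x+tu)\ge at-Lt^2/2.$$

The segment with $0\le t\le2a/L$ stays in $S$, since a first point on $\partial S$ would belong to $P_{v_0}$. Every chord has length at most $D$. Hence the expected decrease is at least

$$\frac1D\,E\int_0^{2a/L}\Bigl(at-\frac{Lt^2}2\Bigr)dt=\frac{2E\,a^3}{3DL^2}=\frac{2\|\nabla\phi(x)\|^3}{\alpha_nDL^2}\ge\frac{2\,(2\mu\phi(x))^{3/2}}{\alpha_nDL^2}.$$

The last assertion of Lemma 3.1 gives the result. ∎

***Proof of Lemma 3.4.*** Chords have length at most $D$, and $U$ is symmetric. Therefore

$$E\,F(Y)\ge\frac2D\,E\int_0^\infty F(x+tU)\,dt.$$

Since $\|G\|$ and $U$ are independent, the substitution $t=\lambda\|G\|$ gives

$$\int_0^\infty E\,F(x+\lambda G)\,d\lambda=E\bigl[\|G\|^{-1}\bigr]\;E\int_0^\infty F(x+tU)\,dt.$$

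For $n=2$ we have $E\|G\|^{-1}=\sqrt{\pi/2}$. For $n\ge3$ we have $E\|G\|^{-1}\le(E\|G\|^{-2})^{1/2}=(n-2)^{-1/2}$. In both cases $E\|G\|^{-1}\le2/\sqrt n$. ∎

***Proof of Theorem 3.5.*** Let the current point $x$ have value $v\in(\epsilon,v_0]$. By (C1), $g(x)\le0$ and $g(x_*)\le0$. In particular $\psi_v(x)=0$. Put

$$\bar x_v=x_*+\frac v{v_0}(\bar x-x_*).$$

Convexity and (C2) give $\phi(\bar x_v)\le(1-\eta)v$ and $g(\bar x_v)\le-\eta v$. Thus $\psi_v(\bar x_v)\le-\eta v$ and $\bar x_v\in P_v$. Define

$$R_v=R\sqrt{v/\epsilon},\qquad\theta_v=\frac{\eta v}{R_v},\qquad\lambda_v=\min\Bigl\{\frac{\theta_v}\tau,\frac{R_v}s\Bigr\},$$

with $\theta_v/0=\infty$. Then $\|\bar x_v-x\|\le R_v$. Also $\theta_v\ge\eta\epsilon/R$, so that $s\theta_v\ge\theta_v+w$.

Fix $0<\lambda\le\lambda_v$. Put $t=s\lambda/R_v\le1$ and $x_t=x+t(\bar x_v-x)\in S$. By convexity, $\psi_v(x_t)\le-t\eta v=-s\theta_v\lambda$. Condition (C3) now gives

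$$E\,\psi_v(x_t+\lambda G)\le-\delta(\lambda),\qquad\text{where }\ \delta(\lambda)=\theta_v\lambda-\tau\lambda^2\ge0.$$

By fact (G1) of Appendix B, the set

$$B=\{u\in\mathbf R^n:\psi_v(x_t+\lambda u)\le-\delta(\lambda)\}$$

has Gaussian measure at least $1/2$. The vector $a=(x_t-x)/\lambda$ has norm at most $s$, and $x+\lambda G=x_t+\lambda(G-a)$. Fact (G2) therefore gives

$$P\bigl(\psi_v(x+\lambda G)\le-\delta(\lambda)\bigr)=P(G-a\in B)\ge\Phi(-s).$$

On this event $x+\lambda G$ lies in $S$, by (C1), and has value at most $v-\delta(\lambda)$.

Apply Lemma 3.4 to $F=(v-\phi)^+\mathbf 1_S$. Since $\tau\lambda_v\le\theta_v$, the expected decrease from $x$ is at least

$$\frac{\sqrt n\,\Phi(-s)}D\int_0^{\lambda_v}(\theta_v\lambda-\tau\lambda^2)\,d\lambda\ge\frac{\sqrt n\,\Phi(-s)}{6D}\,\theta_v\lambda_v^2=:b(v).$$

Both $\theta_v$ and $\lambda_v$ are constant multiples of $\sqrt v$. Lemma 3.1 gives $E[N_\epsilon]\le3\epsilon/b(\epsilon)$, which is (1).

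For (2), take $R=D$ and bound the maximum in (1) by $s\,(1+\tau D^2/(\eta\epsilon))$. The standard tail estimate $1/\Phi(-s)\le\sqrt{2\pi}\,(s+1/s)\,e^{s^2/2}$ shows that $s^2e^{-(s-1)^2}/\Phi(-s)$ is bounded on $[1,\infty)$. This proves (2). ∎

***Proof of Theorem 3.7.*** Write $X_j=(y_j,z_j)$ and $N=N_{1/4}$. Since $v_0\le2$, every iterate satisfies $C\|z_j\|\le2$. We measure progress along the ridge by

$$\Lambda_j=\bigl(\|y_j\|^2-\|y_{j+1}\|^2\bigr)^+\,\mathbf 1\{\|y_{j+1}\|^2\le1/2\}.$$

We shall prove that

$$E[\Lambda_j\mid X_j]\le\frac{192}C\,E[V_j-V_{j+1}\mid X_j]+26\,n^{-3/2}e^{-(k-1)/260}. \tag{5}$$

This implies the theorem. We may assume that $E[N]<\infty$. Since $\|y_N\|^2\le1/4$, summing from the last index before $N$ at which $\|y_j\|^2\ge1/2$ shows that $\sum_{j<N}\Lambda_j\ge1/4$. The total decrease of $V_j$ is at most $2$. Hence (5) gives

$$\frac14\le\frac{384}{2000}+26\,n^{-3/2}e^{-(k-1)/260}\,E[N],$$

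and the stated bound follows.

To prove (5), fix $X_j=x=(y,z)$ and put $\rho=\|z\|$. Choose unit vectors $e_1$ and $e_2$ in the two factors so that $y=\|y\|e_1$ and $z=\rho e_2$. Write $G=(G_y,G_z)$, and put

$$\xi_1=G_y\cdot e_1,\qquad\xi_2=G_z\cdot e_2,\qquad\xi=\sqrt{\xi_1^2+\xi_2^2},\qquad\chi=\|G_z-\xi_2e_2\|.$$

Call $G$ *regular* if $\xi\le\chi/8$, and *exceptional* otherwise. The variables $\xi^2$ and $\chi^2$ are independent and chi-squared, with $2$ and $k-1$ degrees of freedom. Hence

$$P(G\text{ exceptional})=E\,e^{-\chi^2/128}=(65/64)^{-(k-1)/2}\le e^{-(k-1)/130}. \tag{6}$$

Below, $x'=(y',z')=x+\lambda G$ and $\rho'=\|z'\|$. If the search line contains a point of squared norm at most $3/4$, its chord has length between $1$ and $2$. The density of $\lambda$ on the feasible interval then lies between $\|G\|/2$ and $\|G\|$.

*Exceptional directions.* If some step along the line makes $\Lambda_j>0$, that step ends at a point with $\|x'\|^2\le1/2+4/C^2\le3/4$. So in all cases

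$$E[\Lambda_j\mid G]\le\|G\|\int_{\mathbf R}\bigl(-2\lambda\|y\|\xi_1-\lambda^2\|G_y\|^2\bigr)^+d\lambda\le\frac43\cdot\frac{\|G\|}{\|G_y\|}\cdot\Bigl(\frac{|\xi_1|}{\|G_y\|}\Bigr)^3.$$

The last two factors are independent, because the direction of $G_y$ is independent of $(\|G_y\|,G_z)$. Their second moments are

$$1+\frac k{n-k-2}\le3\qquad\text{and}\qquad\frac{15}{(n-k)(n-k+2)(n-k+4)}\le\frac{120}{n^3}.$$

By (6) and the Cauchy–Schwarz inequality,

$$E[\Lambda_j;\,G\text{ exceptional}]\le\sqrt{640}\;n^{-3/2}e^{-(k-1)/260}\le26\,n^{-3/2}e^{-(k-1)/260}. \tag{7}$$

*Regular directions.* Since $\rho'^2=(\rho+\lambda\xi_2)^2+\lambda^2\chi^2$, regularity gives $|\lambda|\xi\le\rho'/8$. Let

$$I=\{\lambda\in\mathbf R:\phi(x+\lambda G)\le\phi(x)\},$$

a compact interval containing $0$. For $\lambda\in I$ we have $C\rho'\le2$, and therefore

$$
\begin{aligned}
C(\rho'-\rho)&\le\|x\|^2-\|x'\|^2\le2|\lambda|\xi\le\rho'/4,\\
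\|x'\|^2-\|x\|^2&\le C(\rho-\rho')\le C|\lambda\xi_2|\le1/4,\\
\|y\|^2-\|y'\|^2&\le2|\lambda\xi_1|\le1/(2C).
\end{aligned}\tag{8}
$$

The first line gives $\rho'\le2\rho$, and hence $|\lambda\xi_2|\le\rho/4$.

If $\rho=0$, then $I=\{0\}$ almost surely. If $\|x\|^2>3/4$, then $\|y\|^2>3/4-4/C^2$, and the third line gives $\|y'\|^2>1/2$. In both cases regular directions yield $\Lambda_j=0$. We may therefore assume that $\rho>0$ and $\|x\|^2\le3/4$. The second line of (8) then shows that every $\lambda\in I$ is feasible.

Put

$$a=\nabla\phi(x)\cdot G=2\|y\|\xi_1+(2\rho+C)\xi_2,\qquad\beta_0=\|G\|^2+C\chi^2/\rho.$$

For $\lambda\in I$ we have the identity

$$\phi(x')-\phi(x)=a\lambda+\beta(\lambda)\lambda^2,\qquad\beta(\lambda)=\|G\|^2+\frac{C\chi^2}{\rho'+\rho+\lambda\xi_2}.$$

The denominator lies in $[\rho,4\rho]$, so $\beta_0/4\le\beta(\lambda)\le\beta_0$.

Almost surely $a\ne0$. Then $I$ is a nondegenerate interval with one endpoint at $0$. Its other endpoint $\lambda_*$ satisfies $|\lambda_*|=|a|/\beta(\lambda_*)$, which lies between $|a|/\beta_0$ and $4|a|/\beta_0$. Using the bounds on the density of $\lambda$, we obtain

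$$E[V_j-V_{j+1}\mid G]\ge\frac{\|G\|}2\int_0^{|a|/\beta_0}(|a|t-\beta_0t^2)\,dt=\frac{\|G\|\,|a|^3}{12\beta_0^2}, \tag{9}$$

$$E[\Lambda_j\mid G]\le\|G\|\int_0^{4|a|/\beta_0}2|\xi_1|t\,dt=\frac{16\|G\|\,|\xi_1|a^2}{\beta_0^2}. \tag{10}$$

Now condition on $\xi$ and on the component of $G$ orthogonal to $e_1$ and $e_2$, and write $E'$ for the conditional expectation. This fixes $\|G\|$, $\beta_0$ and regularity, and leaves $(\xi_1,\xi_2)$ uniform on a circle. So $a$ has the same conditional law as $\|\nabla\phi(x)\|\,\xi_1$, where $\|\nabla\phi(x)\|\ge C$. Hölder's inequality gives

$$E'\bigl[|\xi_1|a^2\bigr]\le\bigl(E'|\xi_1|^3\bigr)^{1/3}\bigl(E'|a|^3\bigr)^{2/3}\le\frac1C\,E'|a|^3.$$

Comparing (9) and (10), we conclude that

$$E[\Lambda_j;\,G\text{ regular}]\le\frac{192}C\,E[V_j-V_{j+1}],$$

with all expectations taken given $X_j=x$. Adding (7) proves (5). ∎

### B. SPHERICAL AND GAUSSIAN FACTS

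The variable $U_1^2$ has the beta distribution with parameters $1/2$ and $(n-1)/2$. This gives the density of $\sqrt{1-U_1^2}$ used above, as well as

$$m_i=E|U_1|^i=\frac{\Gamma(\frac{i+1}2)\,\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n+i}2)},\qquad m_{i+2}=\frac{i+1}{n+i}\,m_i. \tag{11}$$

The proof of Theorem 3.5 uses two published inequalities.

**(G1)** (Kwapień [8].) If $F:\mathbf R^n\to\mathbf R$ is convex and $F(G)$ is integrable, then $P\bigl(F(G)\le E\,F(G)\bigr)\ge1/2$.

**(G2)** (Gaussian shift inequality; see [7].) If $B$ is a Borel set with $P(G\in B)\ge1/2$, then $P(G-a\in B)\ge\Phi(-\|a\|)$ for every $a\in\mathbf R^n$.
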